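# Non-Convex Training without Learning Rates: One Point That Is Stationary at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Coin betting removes the learning rate from stochastic optimization, but its guarantees rely on convexity or close relatives of it. The loss of a deep network is neither convex nor smooth. For such functions, the best known methods are tuned to the initial suboptimality and to a radius at which stationarity is measured, and this radius acts as a learning rate. We show that neither input is needed. We give a betting algorithm whose single output attains the best tuned rate at all radii simultaneously, with no logarithmic factor in the leading term. The same point also attains the standard rates for smooth, weakly convex, Polyak–Łojasiewicz, and weakly-quasi-convex objectives, up to logarithmic factors, without knowledge of the class. If the stochastic gradients are bounded, the guarantee at all radii holds even when the bound is unknown.

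## 1 Introduction

Choosing a learning rate is one of the main costs of training a deep network. Orabona and Tommasi (2017) proposed to replace this choice with a betting game. Their algorithm, COCOB, has a guarantee for weakly-quasi-convex functions with a known gradient range. The variant they used on networks has no guarantee, and they left a theory for more general non-convex functions as future work.

We now know what a tuned method can achieve on such functions. After $T$ stochastic gradients of size $G$, it finds a point such that some average of the gradients within distance $\delta$ of it has norm of order
$$\left(\frac{G^2\Delta}{\delta T}\right)^{1/3}+\frac{G}{\sqrt T},\tag{1}$$
where $\Delta$ is the initial suboptimality (Cutkosky et al., 2023). The step length is set from $G$, $\Delta$, and $\delta$. The last of these is the real obstacle. The radius that matters depends on the unknown regularity of the loss near the solution, and a run tuned for one radius does not give (1) at the others.

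In this paper we find one point that satisfies (1) for every $\delta$. The first term is matched up to an absolute constant and the second up to a polylogarithmic factor. After the definitions (Section 3), we describe a game in which the gambler's winnings measure the decrease of the loss (Section 4). Section 5 presents the algorithm, its guarantee, and the consequences for structured objectives. Section 6 removes the knowledge of the gradient range, and Section 7 states what remains open.

## 2 Related Work

Learning-rate-free methods for convex problems include coin betting (Orabona and Pál, 2016; Orabona and Tommasi, 2017) and step-size bisection (Carmon and Hinder, 2022). In that setting, an unknown scale must cost a growing multiplicative factor (Carmon and Hinder, 2024). For smooth non-convex problems there are tuning-free methods due to Attia and Koren (2024), Khaled and Jin (2024), and Zhao et al. (2026). Smoothness allows candidates to be ranked by their gradient norm. This ranking fails for non-smooth functions, whose gradient can be large arbitrarily close to a minimizer.

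The non-smooth theory uses the stationarity notion of Goldstein (1977), with the first finite-time rates due to Zhang et al. (2020). Cutkosky et al. (2023) obtained (1) by letting an online learner choose the increments and querying at a random point of each step. We use their reduction. It has since been connected to momentum (Zhang and Cutkosky, 2024) and extended to constrained and composite problems (Buzaglo and Kornowski, 2026; Li et al., 2026). We know of no earlier method, tuned or not, whose output is shown to satisfy (1) at all radii.

Our other ingredients also have precedents. Restarted momentum is used for smooth deterministic non-convex problems by Li and Lin (2023), and without friction by Marumo and Takeda (2024). Reducing the step after a stationarity test goes back to Pflug (1983). Validating candidates with fresh gradients appears in Ghadimi and Lan (2013).

## 3 Definitions

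All norms are Euclidean, and $C$ denotes an absolute constant that may change between lines. We minimize $F:\mathbb R^d\to\mathbb R$ starting from $w_0$. Let $F^*=\inf F>-\infty$ and $\Delta=F(w_0)-F^*$. We assume that a measurable vector field $\nabla F$ satisfies
$$F(y)-F(x)=\int_0^1\langle\nabla F(x+s(y-x)),\,y-x\rangle\,ds\qquad\text{for all }x,y.\tag{2}$$
This holds for differentiable Lipschitz functions. It also holds for the output of backpropagation on a ReLU network with a standard loss and a finite training set (Bolte and Pauwels, 2021).

A query at $y$ returns a fresh random vector $g$, whose law depends only on $y$, with
$$\mathbb E[g]=\nabla F(y),\qquad \mathbb E\|g\|^2\le G^2 .$$
In particular, $F$ is $G$-Lipschitz. We write $[g]_c=g\,\mathbf 1\{\|g\|\le c\}$, so that $\|\mathbb E[g]_c-\mathbb E g\|\le G^2/c$.

Stationarity at radius $\delta$ is measured by
$$\|\nabla F(w)\|_\delta=\operatorname{dist}\big(0,\ \operatorname{conv}\{\nabla F(y):\|y-w\|\le\delta\}\big).$$

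The function $F$ is *$\lambda$-weakly convex* if $F(u)\ge F(y)+\langle\nabla F(y),u-y\rangle-\frac\lambda2\|u-y\|^2$ for all $u,y$. For $\tau\ge1$, it is *$\tau$-weakly-quasi-convex* with respect to a minimizer $w^*$ if $F(y)-F^*\le\tau\langle\nabla F(y),y-w^*\rangle$ for all $y$.

**Betting on a vector coin.** In round $t$ a gambler bets $v_t\in\mathbb R^d$, sees an outcome $h_t\in\mathbb R^d$, and earns $-\langle h_t,v_t\rangle$. Let $\theta_t=h_1+\dots+h_t$. For the bets $v_t=-\eta\theta_{t-1}$, expanding the square gives
$$\operatorname{Reward}_t=-\sum_{s\le t}\langle h_s,v_s\rangle=\frac\eta2\Big(\|\theta_t\|^2-\sum_{s\le t}\|h_s\|^2\Big).\tag{3}$$

## 4 Non-Convex Descent through Coin Betting

This section explains the idea informally. In COCOB the bet is the iterate. Here the bet is the step, $x_t=x_{t-1}+v_t$, and the outcome is a stochastic gradient at a uniform point of that step. By (2), the expected reward equals the decrease of $F$, with no need for convexity.

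Fix a *stake* $\rho$ and let $\eta=\rho/G^2$. By (3), the gambler risks about $\rho$ per round. Let the gambler cash out as soon as $\|\theta_t\|>KG\sqrt t$, for a large constant $K$, and then begin a new game at the current point. A game that ends in this way earns more than $\rho$ per round, whatever its length. Only $\Delta$ can be earned in total. So, after about $\Delta/\rho$ rounds, a game begins that the gambler cannot win.

Consider the starting point of that game. For every $t$, the first $t$ gradients have an average of norm $O(G/\sqrt t)$, and they were taken within distance $\delta=O(\rho t^{3/2}/G)$. Eliminating $t$ gives stationarity of order $(G^2\rho/\delta)^{1/3}$. Each prefix of one game therefore certifies a different radius, and $\rho\approx\Delta/T$ gives (1) for all of them.

Two difficulties remain. First, $\Delta$ is unknown, so we start from a huge stake and halve it after each certificate. Second, among many games some will look stationary by chance, and a union bound would put a logarithm in the leading term. We therefore *audit* the earlier parts of a game with fresh gradients as the game grows. The thresholds loosen slightly at each audit, which makes it unlikely that a long game is discarded late.

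## 5 The CASH Algorithm

Our method is Coin betting with Audits and Stake Halving (CASH). It uses
$$K=32,\qquad e_j=G\,2^{-j/2},\qquad c_i=K\,(40-32\cdot2^{-i/8}),$$
and the blocks of rounds $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $j\ge1$. The maximal length $H$ of a game is a power of two.

---

**Algorithm 1: Game$(a,\rho)$**

Set $x_0=a$ and $\theta_0=0$. For $t=1,\dots,H$:

1. Bet $v_t=-(\rho/G^2)\,\theta_{t-1}$ and set $x_t=x_{t-1}+v_t$.
2. Query $g_t$ at a uniform point $y_t$ of the segment $[x_{t-1},x_t]$.
3. Set $h_t=[g_t]_{G\sqrt t}$ and $\theta_t=\theta_{t-1}+h_t$.
4. If $\|\theta_t\|>KG\sqrt t$, stop: the game is **won**.
5. If $t=2^J$, perform audit $J$. For each $j=0,\dots,J$, make $\lceil2^{(j+J)/2}\rceil$ queries at points $y_s$, with the indices $s$ independent and uniform in $I_j$. Let $\hat\mu_{j,J}$ be the average of the truncated answers $[g]_{G2^{j/2}}$. If $\|\hat\mu_{j,J}\|>c_{J-j}\,e_j$ for some $j$, stop: the game is **void**.

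If the game has not stopped after round $H$, it **certifies** $a$.

---

**Algorithm 2: CASH**

Input: $w_0$, $G$, a query budget, and integers $\ell$ and $H$. Set $b=a_{-1}=w_0$.

For each phase $k=0,\dots,3\ell$:

1. Set $\rho_k=2^{\ell-k}$, $a_k=b$, and $n_k=0$.
2. Play Game$(a_k,\rho_k)$. If it is won or void after $t$ rounds, set $a_k\leftarrow x_t$ and $n_k\leftarrow n_k+t$, and repeat this step.
3. If $n_k\ge3H\ell$, set $b\leftarrow a_k$.

Return $\hat w=a_{3\ell}$. If the budget runs out first, return $\hat w=a_{k-1}$, where $k$ is the last phase with $n_k\ge20H\ell$.

---

The integer $\ell$ is a number of digits of precision. The choice $\ell=\lceil\ln^2T\rceil$ meets the conditions below on every problem once $T$ is large. Write $\hat\Delta=F(\hat w)-F^*$.

**Theorem 1.** *Let $\ell\ge4\ln T$, $2^\ell\ge\Delta$, and $T\ge4000\,\ell^4$. Run CASH with $T$ queries, taking for $H$ the largest power of two not exceeding $T/(2000\,\ell^2)$. With probability at least $1-T^2e^{-\ell}$, we have $\hat\Delta\le2\Delta+2^{-\ell}$ and, simultaneously for all $\delta>0$,*
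$$\|\nabla F(\hat w)\|_\delta\le C\left(\frac{G^2\Lambda}{\delta T}\right)^{1/3}+\frac{CG\ell^2}{\sqrt T},\qquad\text{where }\Lambda=\min\{\Delta,\ \ell\hat\Delta\}+2^{-\ell}.$$

The proof is in Appendix A. For $\Delta\ge2^{-\ell}$, the output has $\|\nabla F(\hat w)\|_\delta\le\epsilon$ for every pair $(\delta,\epsilon)$ such that
$$T\ge C\,\frac{G^2\Delta}{\delta\epsilon^3}+C\,\frac{G^2\ell^4}{\epsilon^2}.$$
The first term dominates once $\Delta/(\delta\epsilon)\ge\ell^4$. It is the cost of the best known method tuned to a single pair. Cutkosky et al. (2023) proved that this cost is necessary, even with all parameters known, in the regime $C\le\Delta/(\delta\epsilon)\le G^2/(C\epsilon^2)$. So reaching the whole trade-off curve without tuning has the same leading cost as reaching one point of it with tuning.

The audits serve only to remove a logarithm. Without step 5, CASH is restarted momentum SGD and stores a constant number of vectors. Theorem 1 then holds with its first term multiplied by $\ell$ (see the end of Appendix B).

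The radius can be chosen after the run, and the bound involves the suboptimality of the output itself. These two features let the same point benefit from structure that the algorithm was never told about.

**Theorem 2.** *On the event of Theorem 1, all of the following hold.*

*(a) If $\|\nabla F(y)-\nabla F(\hat w)\|\le L\|y-\hat w\|^\nu$ for all $y$, with $\nu\in(0,1]$, then*
$$\|\nabla F(\hat w)\|\le C\,L^{\frac1{3\nu+1}}\Big(\frac{G^2\Lambda}{T}\Big)^{\frac\nu{3\nu+1}}+\frac{CG\ell^2}{\sqrt T}.$$

*(b) If the condition in (a) holds with $\nu=1$, and $\|\nabla F(\hat w)\|^2\ge2\mu\hat\Delta$, then*
$$\hat\Delta\le\frac{C\ell LG^2}{\mu^2T}+\frac{C\ell^4G^2}{\mu T}+2^{-\ell}.$$

*(c) If $F$ is $\lambda$-weakly convex and $u$ minimizes $F+\lambda\|\cdot-\hat w\|^2$, then*
$$\lambda\|u-\hat w\|\le C\ell\Big(\frac{\lambda G^2\Lambda}{T}\Big)^{1/4}+\frac{CG\ell^2}{\sqrt T}.$$

*(d) If $F$ is $\tau$-weakly-quasi-convex with respect to $w^*$, then*
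$$\hat\Delta\le\frac{C\tau^{3/2}\ell^2\,G\,\|\hat w-w^*\|}{\sqrt T}+2^{-\ell}.$$

For $\nu=1$, part (a) is the $T^{-1/4}$ rate of tuned SGD, with smoothness required only relative to the output. Part (c) is the tuned rate of Davis and Drusvyatskiy (2019) for the gradient of the Moreau envelope, up to logarithms.

Part (d) gives a $T^{-1/2}$ rate on the class covered by COCOB. It uses the final distance to $w^*$, which is at most the radius around $w^*$ of the level set $\{F\le F^*+2\Delta+2^{-\ell}\}$. If also $F(w)-F^*\ge\mu\|w-w^*\|^2$, part (d) improves itself to $\hat\Delta\le C\tau^3\ell^4G^2/(\mu T)+2^{1-\ell}$.

## 6 Backprop without a Known Gradient Range

The size of the gradients of a network is not known before training. COCOB-Backprop tracks the largest gradient seen so far. We do the same, and we restart whenever the estimate is exceeded. With a careful choice among the restarts, this leaves the leading term unchanged.

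---

**Algorithm 3: CASH-Backprop**

Input: $w_0$, $T$, $\ell$. Let $H$ be the largest power of two not exceeding $T/(10^4\ell^4)$.

1. Make $\lfloor T/2\rfloor$ queries at $w_0$, and let $\Gamma=\Gamma_0$ be the largest norm seen. If $\Gamma_0=0$, return $w_0$.
2. Begin an *era*: run CASH from $w_0$ with $\Gamma$ in place of $G$. If it completes all its phases, return its output.
3. If an answer has $\|g\|>\Gamma$, end the era and set $\Gamma\leftarrow2\|g\|$. If $\Gamma>\sqrt T\,\Gamma_0$, return $w_0$. Otherwise go to step 2.
4. When $T$ queries have been used, number the eras $i=0,1,\dots$ from the last to the first. Let $T_i$ count the queries of era $i$, excluding the one that ended it in step 3. Take the smallest $i$ with $T_i\ge T/(5(i+1)^2)$, and return the output of that era for the budget $T_i$.

---

**Theorem 3.** *Suppose that $\|g\|\le G$ almost surely, with $G$ unknown. Let $\ell\ge4\ln T$, $2^\ell\ge\Delta$, and $T\ge2\cdot10^4\ell^6$. With probability at least $1-T^3e^{-\ell}$, the output of CASH-Backprop satisfies, simultaneously for all $\delta>0$,*
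$$\|\nabla F(\hat w)\|_\delta\le C\left(\frac{G^2(\Delta+2^{-\ell})}{\delta T}\right)^{1/3}+\frac{CG\ell^3}{\sqrt T}.$$

The proof is in Appendix C. This algorithm receives none of $G$, $\Delta$, and $\delta$.

## 7 Limitations and Future Work

Our results are theoretical. We have not optimized the constants or run experiments, and the audits require storing the query points of the current game. As in the tuned theory, the gradient bound must hold globally. The rates depend on the full size $G$ of the gradients, so they do not improve when the noise vanishes. At radii too small for the known lower bound to apply, we match the best tuned upper bound but do not prove that it is optimal.

The main open question concerns geometry. On convex problems COCOB adapts to a separate scale in each coordinate, while CASH adapts to one overall scale. We do not know the cost of being stationary for all choices of per-layer radii at once.

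## A Proof of Theorem 1

We begin with three standard concentration bounds. Here $\mathbb E_{s-1}$ is the expectation given the past.

**Lemma 1.**

*(i) If $0\le X_s\le c$, then with probability at least $1-e^{-\ell}$, for all $n$,*
$$\sum_{s\le n}X_s\le2\sum_{s\le n}\mathbb E_{s-1}X_s+c\ell.$$

*(ii) If $\xi_s$ are martingale differences with $|\xi_s|\le c$, then with probability at least $1-2e^{-\ell}$, for all $n$,*
$$\Big|\sum_{s\le n}\xi_s\Big|\le \frac1c\sum_{s\le n}\mathbb E_{s-1}\xi_s^2+c\ell.$$

*(iii) (Pinelis, 1994) If $Z_s\in\mathbb R^d$ are martingale differences with $\|Z_s\|\le c$ and $\sum_s\mathbb E_{s-1}\|Z_s\|^2\le V$, then*
$$\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2cr/3}\Big).$$

Parts (i) and (ii) follow from Ville's inequality for nonnegative supermartingales, using $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x+x^2$ on $[-1,1]$.

We next record some facts about a single game. Round $t$ is played only if the game has not yet been won. Hence
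$$\|v_t\|\le\frac{K\rho\sqrt t}{G},\qquad \max\{\|x_t-a\|,\|y_t-a\|\}\le R_t:=\frac{K\rho\,t^{3/2}}{G},\qquad y_1=a.\tag{4}$$
Audit $J$ uses at most $2^J/(1-2^{-1/2})+J+1\le4.5\cdot2^J$ queries. So a game of $t$ rounds uses at most $10t$ queries.

Let $\zeta_t=h_t-\mathbb E[h_t\mid\text{past},y_t]$. These are martingale differences with $\|\zeta_t\|\le2G\sqrt t$ and conditional second moment at most $G^2$. Moreover,
$$\|h_t-\zeta_t-\nabla F(y_t)\|\le G/\sqrt t.\tag{5}$$
Let $\mu_j$ be the average of $\nabla F(y_s)$ over $s\in I_j$. The conditional mean $\tilde\mu_j$ of $\hat\mu_{j,J}$ does not depend on $J$, and $\|\tilde\mu_j-\mu_j\|\le e_j$.

**Lemma 2 (void games are rare).** *Fix a phase. With probability at least $1-e^{-\ell}$, the following holds at the start of each of its games. If the earlier games of the phase have $n$ rounds in total, at most $n/8+2H\ell$ of these rounds belong to void games.*

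*Proof.* Stage $J$ of a game consists of the rounds in $I_J$ and audit $J$. Call it *unlucky* if one of the following occurs:

- the sum of $\zeta_s$ over its played rounds has norm above $KG2^{J/2}$;
- its audit is performed and $\|\hat\mu_{j,J}-\tilde\mu_j\|>K2^{-(J-j)/8}e_j$ for some $j$.

By Chebyshev's inequality, given the history at its start, a stage is unlucky with probability at most
$$\frac1{K^2}+\frac1{K^2}\sum_{i\ge0}2^{-i/2}\,2^{i/4}\le\frac8{K^2}=\frac1{128}.$$

Suppose that audit $J$ is performed, and that neither stage $J$ nor, when $J\geq1$, stage $J-1$ is unlucky. We claim that the audit is passed.

For $j<J$, put $i=J-j$. Audit $J-1$ was passed, so
$$\|\hat\mu_{j,J}\|\le\big(c_{i-1}+2K2^{-(i-1)/8}\big)e_j\le c_ie_j,$$
where we used $32(1-2^{-1/8})>2$.

For $j=J$, the game has not been won, so $\|\sum_{s\in I_J}h_s\|\le2KG2^{J/2}$. By (5) and $|I_J|\ge2^{J-1}$, we get $\|\mu_J\|\le2(3K+2)e_J$. Therefore $\|\hat\mu_{J,J}\|\le(7K+5)e_J\le c_0e_J$, which proves the claim.

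Give each started stage the weight $X=2^J\,\mathbf 1\{\text{unlucky}\}\le H$. By the claim, the void games have at most $2\sum X$ rounds in total. In a game of $t$ rounds, the values $2^J$ of the started stages sum to at most $4t$. Lemma 1(i) now gives $\sum X\le n/16+H\ell$. ∎

**Lemma 3 (playing decreases the loss).** *Fix a phase with stake $\rho$ and starting point $b$. With probability at least $1-4e^{-\ell}$, whenever one of its games starts at $a$ after $n$ rounds,*
$$390\rho\,(n-3H\ell)\le F(b)-F(a)\le600\rho\,(n+H\ell).$$

*Proof.* Consider round $t$ of a game, and let $\mathbb E_{t-1}$ condition on the history before $y_t$ is drawn. By (2), we have $F(x_t)-F(x_{t-1})=\langle\mathbb E_{t-1}g_t,v_t\rangle$. Hence
$$F(x_{t-1})-F(x_t)=-\langle h_t,v_t\rangle+\xi_t+\beta_t,\tag{6}$$
where $\xi_t=\langle h_t-\mathbb E_{t-1}h_t,v_t\rangle$ and $\beta_t=\langle\mathbb E_{t-1}[h_t-g_t],v_t\rangle$. By (4),
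$$|\beta_t|\le K\rho,\qquad|\xi_t|\le2K\rho t,\qquad\mathbb E_{t-1}\xi_t^2\le K^2\rho^2t.\tag{7}$$

Sum (6) over the $n$ rounds and apply Lemma 1(ii) with $c=2K\rho H$. This shows that $F(b)-F(a)$ differs from the total reward $W$ by at most $48\rho n+64\rho H\ell$.

By Lemma 1(i), $\sum\|h_t\|^2\le2G^2n+G^2H\ell$. A won game of $t$ rounds ends with $\|\theta_t\|^2>K^2G^2t$. So (3) and Lemma 2 give
$$W\ge\frac\rho2\Big[K^2\Big(\frac{7n}8-2H\ell\Big)-2n-H\ell\Big]\ge447\rho n-1025\rho H\ell .$$
Every game ends with $\|\theta_t\|\le(K+1)G\sqrt t$, so also $W\le545\rho n$. Therefore
$$399\rho n-1089\rho H\ell\le F(b)-F(a)\le593\rho n+64\rho H\ell,\tag{8}$$
which implies the statement. ∎

**Lemma 4 (certificates are correct).** *Let $H\ge\ell^2$. With probability at least $1-2Te^{-\ell}$, every point $a$ certified with stake $\rho$ within $T$ queries satisfies, for all $\delta>0$,*
$$\|\nabla F(a)\|_\delta\le C\,(G^2\rho/\delta)^{1/3}+CG\ell/\sqrt H .$$

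*Proof.* Consider an audit average based on $m\ge\ell2^j$ queries. Apply Lemma 1(iii) with $c=2G2^{j/2}$, $V=mG^2$, and $r=3me_j$. It gives $\|\hat\mu_{j,J}-\tilde\mu_j\|\le3e_j$, except with conditional probability $2e^{-\ell}$. There are at most $T$ audit averages, and we take a union bound over them.

In the last audit of a certifying game, $m\ge\sqrt{2^jH}\ge\ell2^j$ whenever $2^j\le H/\ell^2$. For all such $j$ we obtain
$$\|\mu_j\|\le(40K+4)\,e_j.\tag{9}$$

Given $\delta$, take the largest such $j$ for which $j=0$ or $R_{2^j}\le\delta$. By (4), $\mu_j$ is an average of gradients within distance $\delta$ of $a$. By maximality,
$$2^{j+1}>\min\{H/\ell^2,\ (\delta G/(K\rho))^{2/3}\}.$$
Thus $e_j\le\sqrt2\max\{G\ell/\sqrt H,\ (KG^2\rho/\delta)^{1/3}\}$. ∎

**Lemma 5 (the final stake is small).** *Suppose that $2^\ell\ge\Delta$ and that the conclusion of Lemma 3 holds in every phase. For any budget $T'\ge2000H\ell^2$, the output of CASH was certified with a stake $\hat\rho$ that satisfies*
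$$\hat\rho\le\min\Big\{\frac\Delta{T'},\ \frac{\hat\Delta}{H\ell}\Big\}+4^{-\ell},\qquad\hat\Delta\le\Delta+1170\,\hat\rho H\ell .$$

*Proof.* Let $b_k$ be the starting point of phase $k$, and apply step 3 of CASH also to an interrupted phase. Lemma 3 gives
$$F(b_k)-F(b_{k+1})\ge390\rho_k\,(n_k-3H\ell)_+.\tag{10}$$
In particular $F(b_k)\le F(w_0)$. Lemma 3 then gives $F(a_k)\le F(w_0)+1170\rho_kH\ell$, which is the second claim. If all phases finish, then $\hat\rho=4^{-\ell}$ and we are done.

Otherwise, call a phase *long* if $n_k\ge20H\ell$. There are at most $4\ell$ phases, and phase $k$ uses at most $10(n_k+H)$ queries. Therefore
$$T'\le10\sum_{k\text{ long}}n_k+840H\ell^2,\qquad\text{and so}\qquad\sum_{k\text{ long}}n_k\ge T'/20.$$
In particular, a long phase exists. Let $k$ be the last one. Phase $0$ is not long, by (10) and $\rho_0\ge\Delta$. So $\hat w=a_{k-1}$ was certified with stake $\hat\rho=2\rho_k$.

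Every long phase has stake at least $\rho_k$. Summing (10) gives
$$\Delta\ge390\cdot\frac{17}{20}\cdot\rho_k\cdot\frac{T'}{20}\ge\hat\rho\,T'.$$

Finally, (10) gives $F(b_k)-F^*\ge6630\rho_kH\ell$. If $n_{k-1}\ge3H\ell$, then $\hat w=b_k$. If not, then $b_k=b_{k-1}$, and the upper bound in Lemma 3 gives $F(\hat w)\ge F(b_k)-4800\rho_kH\ell$. In both cases $\hat\Delta\ge\hat\rho H\ell$. ∎

*Proof of Theorem 1.* We have $H\ge T/(4000\ell^2)\ge\ell^2$ and $2^\ell\ge T$. We work on the event that Lemma 3 holds in every phase, and that Lemma 4 and Lemma 6 below hold. Its complement has probability at most $(16\ell+2T+6TH)e^{-\ell}\le T^2e^{-\ell}$.

Lemma 5 gives $\hat\rho\le C\Lambda/T$ and $\hat\Delta\le\Delta+\hat\rho T\le2\Delta+2^{-\ell}$. Inserting the bound on $\hat\rho$ into Lemma 4 proves the theorem. ∎

## B Proof of Theorem 2

Parts (c) and (d) use one more property of a game that is never won: its iterates have small regret against every point.

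**Lemma 6.** *With probability at least $1-6THe^{-\ell}$, every game that certifies a point $a$ with stake $\rho$ within $T$ queries satisfies, for all $t\le H$ and all $u\in\mathbb R^d$,*
$$\min_{s\le t}F(y_s)\ge F(a)-C\ell\rho t,\qquad\frac1t\sum_{s\le t}\langle\nabla F(y_s),y_s-u\rangle\le C\ell\Big(\rho t+\frac{G\|a-u\|}{\sqrt t}\Big).$$

*Proof.* Fix a game and a value of $t$, and set all terms after the end of the game to zero. By Lemma 1(ii) and (iii), together with (4) and (7), each of the following fails with probability at most $2e^{-\ell}$:
$$\max_{s\le t}\Big|\sum_{r\le s}\xi_r\Big|\le3K\ell\rho t,\qquad\Big\|\sum_{s\le t}\zeta_s\Big\|\le3\ell G\sqrt t,\qquad\Big|\sum_{s\le t}\langle\zeta_s,y_s-a\rangle\Big|\le3\ell G\sqrt t\,R_t.\tag{11}$$
Take a union bound over at most $T$ games and $H$ values of $t$.

In a certifying game, $\|\theta_s\|\le KG\sqrt s$ for all $s$. Then (3), (6), (7), and (11) give $F(a)-F(x_s)\le C\ell\rho t$ for $s\le t$. Also $|F(y_s)-F(x_s)|\le G\|v_s\|\le K\rho\sqrt t$. This proves the first claim.

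For the second, write $y_s-u=(y_s-x_s)+(x_s-x_t)+(x_t-u)$ and sum the middle term by parts:
$$\sum_{s\le t}\langle h_s,y_s-u\rangle=\sum_{s\le t}\langle h_s,y_s-x_s\rangle+\frac\rho{G^2}\sum_{s\le t}\|\theta_{s-1}\|^2+\langle\theta_t,x_t-u\rangle .$$
The three terms are at most $K\rho t^2$, $K^2\rho t^2$, and $KG\sqrt t\,(R_t+\|a-u\|)$. By (5) and (11), replacing $h_s$ by $\nabla F(y_s)$ changes the left side by at most $(2+3\ell)G\sqrt t\,(R_t+\|a-u\|)$. Since $G\sqrt t\,R_t=K\rho t^2$, the claim follows. ∎

*Proof of Theorem 2.*

**(a)** For every $\delta$ we have $\|\nabla F(\hat w)\|\le\|\nabla F(\hat w)\|_\delta+L\delta^\nu$. Apply Theorem 1 with $\delta=(G^2\Lambda/(L^3T))^{1/(3\nu+1)}$.

**(b)** Use (a), the bound $\Lambda\le\ell(\hat\Delta+2^{-\ell})$, and the AM–GM inequality:
$$2\mu\hat\Delta\le C\sqrt{\frac{LG^2\Lambda}{T}}+\frac{C\ell^4G^2}{T}\le\mu(\hat\Delta+2^{-\ell})+\frac{C\ell LG^2}{\mu T}+\frac{C\ell^4G^2}T .$$
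Rearranging gives the claim.

**(c)** Let $r=\|u-\hat w\|$. The function minimized by $u$ is $\lambda$-strongly convex, so $F(\hat w)-F(u)\ge\frac32\lambda r^2$. In particular $\lambda r\le G$.

Averaging the weak convexity inequality over $y_1,\dots,y_t$ and using Lemma 6 gives
$$F(\hat w)-F(u)\le C\ell\big(\hat\rho t+Gr/\sqrt t\big)+\lambda r^2+\lambda R_t^2 .$$
Combining the two bounds and solving for $\lambda r$ yields
$$\lambda r\le C\big(\sqrt{\ell\lambda\hat\rho t}+\ell G/\sqrt t+\lambda R_t\big).$$

Let $t_0=G/\sqrt{\lambda\hat\rho}$. If $t_0\ge1$, the choice $t=\min\{H,\lfloor t_0\rfloor\}$ gives $\lambda r\le C\ell(\lambda\hat\rho G^2)^{1/4}+C\ell G/\sqrt H$. If $t_0<1$, the same bound follows from $\lambda r\le G$. Now use $\hat\rho\le C\Lambda/T$.

**(d)** Let $D=\|\hat w-w^*\|$. Apply Lemma 6 with $u=w^*$. For an absolute constant $C_1\ge1$ and all $t\le H$,
$$\hat\Delta\le C_1\tau\ell\big(\hat\rho t+GD/\sqrt t\big).$$
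Take $t=\lfloor H/(2C_1\tau)\rfloor$. If $t=0$, the claim follows from $\hat\Delta\le GD$. Otherwise Lemma 5 gives $C_1\tau\ell\hat\rho t\le(\hat\Delta+2^{-\ell})/2$, and rearranging proves the claim. ∎

**The variant without audits.** No game is void, so Lemmas 3, 5, and 6 still hold. By (5) and (11), a certifying game satisfies
$$\Big\|\frac1t\sum_{s\le t}\nabla F(y_s)\Big\|\le(K+2+3\ell)\frac{G}{\sqrt t}\qquad\text{for all }t\le H.$$
Choosing the largest $t\le H$ with $t=1$ or $R_t\le\delta$ gives Lemma 4 with its first term multiplied by $\ell$.

## C Proof of Theorem 3

**Step 1: the initial point.** The maximum of $n$ independent samples falls below their $(1-\ell/n)$-quantile with probability at most $e^{-\ell}$. Outside this event, a fresh answer at $w_0$ has norm above $\Gamma_0$ with probability at most $3\ell/T$. Hence
$$\|\nabla F(w_0)\|\le\Gamma_0+3G\ell/T.\tag{12}$$
If $w_0$ is returned in step 1 or step 3, then $\Gamma_0\le2G/\sqrt T$, and (12) proves the theorem.

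**Step 2: the selected era.** In the remaining cases there are at most $\ell$ eras, since $\Gamma$ at least doubles between eras and stays below $\sqrt T\,\Gamma_0$. If step 4 is reached, then
$$\sum_iT_i\ge T/2-\ell>\sum_{i\ge0}\frac{T}{5(i+1)^2},$$
so the required index $i$ exists. It satisfies $T_i\ge T/(5\ell^2)\ge2000H\ell^2$. The estimate used in that era obeys $\Gamma\le2^{1-i}G$, and so
$$\Gamma^2/T_i\le20\,G^2/T.\tag{13}$$

**Step 3: the bias within an era.** Until it ends, an era coincides with a run of CASH on the oracle $[g]_\Gamma$. This oracle has second moment at most $\Gamma^2$, but its mean need not be a gradient. The proofs of Lemma 2 and of (9) never use (2), and $H\ge\ell^2$. So both hold with this mean in place of $\nabla F$.

Let $\pi_q$ be the probability that query $q$ of the era has $\|g\|>\Gamma$, given the history before its location is drawn. Since $e^{\pi}(1-\pi)\le1$, the process
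$$\exp\Big(\sum_{q\le n}\pi_q\Big)\cdot\mathbf 1\{\text{none of the first }n\text{ answers exceeds }\Gamma\}$$
is a supermartingale. So, with probability at least $1-e^{-\ell}$, we have $\sum_q\pi_q\le\ell$ over the queries before the first such answer.

The $m\ge\sqrt H$ queries that form one average in a final audit all have the same $\pi_q$, which is therefore at most $\ell/\sqrt H$. Consequently, (9) holds for the true gradients after adding $G\ell/\sqrt H$ to its right side. Every point $a$ certified with stake $\rho$ thus satisfies
$$\|\nabla F(a)\|_\delta\le C(\Gamma^2\rho/\delta)^{1/3}+CG\ell/\sqrt H\qquad\text{for all }\delta>0.\tag{14}$$
The queries with $j=0$ are made at $a$ itself, so we also have
$$\|\nabla F(a)\|\le\Gamma+G\ell/\sqrt H.\tag{15}$$

**Step 4: conclusion.** Consider the era that produces the output.

If $\Gamma<G/\sqrt H$, the output is either $w_0$ or a certified point. Since $\Gamma_0\le\Gamma$, inequality (12) or (15) bounds its gradient norm by $CG\ell/\sqrt H$.

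If $\Gamma\ge G/\sqrt H$, the bias adds to (6) an error of at most $G\pi_q\|v_t\|$. By (4), over a phase these errors sum to at most
$$G\ell\cdot\frac{K\rho\sqrt H}{\Gamma}\le32\rho H\ell .$$
With this additional error, (8) still implies the conclusion of Lemma 3. Lemma 5 and (13) then give $\Gamma^2\hat\rho\le CG^2(\Delta+2^{-\ell})/T$. The same bound holds if the era completed all its phases, because then $\hat\rho=4^{-\ell}$ and $\Gamma\le2G$. We insert it into (14).

In both cases, $H\ge T/(2\cdot10^4\ell^4)$ gives the stated bound. Summing over the eras, the failure probability is at most $\big(1+\ell(T^2+1)\big)e^{-\ell}\le T^3e^{-\ell}$. ∎
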